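# Power Greedy Pivoting Is Rank Revealing for Finitely Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $n$ steps on a positive definite $N\times N$ matrix, the pivoted Cholesky decomposition can miss the best rank-$n$ error by a factor of order $4^n(N-n)$. We show that this cannot happen for Sobolev kernels in a fixed dimension. For arbitrary points, diagonal weights and diagonal regularization, the greedy method reproduces all eigenvalues up to a factor $O(n(N-n))$, and its Lebesgue constants are $O(\sqrt n)$. For integer Matérn order we lose a logarithm of the separation distance. Both orders are attained by ordinary Matérn matrices in the plane. The proof uses Fefferman's solution of Whitney's extension problem to reduce the analysis to boundedly many pivots at a time. As an application, we bound the effect of deterministic model errors in Bayesian inverse problems whose prior has arbitrary support.

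## 1. Introduction

The power greedy method places each new point where the predictive variance of a Gaussian process is largest. On a set of $N$ candidates, it is the Cholesky decomposition of the kernel matrix with complete pivoting. Rieger [19] used this correspondence to bound the rank-$n$ error for finitely smooth kernels by $N$ times a negative power of $n$. He applied the result to regularized kernel matrices and to an inverse problem with deterministic solver errors.

That bound does not depend on where the candidates lie, although the spectrum of the matrix does. We therefore ask whether the greedy approximation is close to the best approximation *of the same matrix with the same rank*, and whether the greedy points are stable under data errors, wherever the candidates are.

For general matrices the answer is no. The known comparison factor is $4^n(N-n)$, and Kahan's example shows that exponential growth occurs [12, 15, 16]. The factor $O(n(N-n))$ is reached by algorithms which exchange pivots until the volume is almost locally maximal [5, 12, 13]. These algorithms no longer build the point set incrementally.

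Earlier work on the greedy method itself is of three kinds. The direct comparison with the $n$-th Kolmogorov width has a sharp factor of order $2^n$ [2]. Other estimates avoid this factor by comparing decay rates [7, 17, 20], by using the geometric mean of the leading singular values [11], or by taking more pivots than the target rank [7, 18]. Finally, if the candidates fill a domain with a cone condition, the greedy points of sufficiently smooth Sobolev kernels are quasi-uniform [24], and Lebesgue constants $O(\sqrt n)$ follow from [6]. Quasi-uniformity is lost for general candidate sets and for weighted kernels.

We prove that, for Sobolev kernels, the greedy method attains the factor $O(n(N-n))$ without exchanges or additional pivots. The factor $2^n$ in the comparison with the width becomes $O(\sqrt n)$, and the Lebesgue constants are $O(\sqrt n)$ on every set. To our knowledge, no polynomial bounds were known in this generality. The idea is that the classical exponential estimate is harmless on subsets of the pivots of bounded size. By the finiteness principle of Fefferman [8, 9], such subsets control all the pivots.

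Section 2 introduces the kernels and the greedy method. Section 3 transfers the finiteness principle to kernel matrices. The main estimates are proved in Section 4, and their sharpness in Section 5. Section 6 treats the inverse problem, and Section 7 concludes.

## 2. Power kernels and the pivoted Cholesky decomposition

### 2.1. Kernels of Sobolev type

Fix $\tau>d/2$ and put $\theta=\tau-d/2$. We equip $W_2^s(\mathbb R^d)$ with the norm
$$\|f\|_s^2=\int_{\mathbb R^d}(1+|\omega|^2)^s|\hat f(\omega)|^2\,d\omega .$$
The reproducing kernel $\Phi(x-y)$ of $W_2^\tau(\mathbb R^d)$ is the Matérn kernel of order $\theta$. Constants $c,C,c_1,C_0,\dots$ depend only on $d$ and $\tau$. We fix a smooth function $\chi$ which is supported in $\{|x|<1/2\}$ and equals $1$ near the origin.

**Definition 2.1.** Let $\Upsilon\subset\mathbb R^d$ be any set and $B\ge1$. A symmetric kernel $\kappa$ on $\Upsilon$ is of *Sobolev type $(\tau,B)$* if there are functions $w:\Upsilon\to(0,\infty)$ and $\alpha:\Upsilon\to[0,\infty)$ such that
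$$\Phi_{w,\alpha}\preceq\kappa\preceq B\,\Phi_{w,\alpha},\qquad \Phi_{w,\alpha}(x,y):=w(x)w(y)\big(\Phi(x-y)+\alpha(x)\delta_{xy}\big).$$
Here $\preceq$ means that the difference is positive semidefinite.

The class contains every kernel whose reproducing kernel Hilbert space is norm equivalent to $W_2^\tau(\mathbb R^d)|_\Upsilon$. It also contains the weighted kernels of [14] and the regularized kernels of [19, 21]. None of our constants depends on $w$ or $\alpha$. A change of length scale amounts to a change of $\Upsilon$.

Throughout, $\kappa$ is a bounded kernel of Sobolev type $(\tau,B)$, with Hilbert space $\mathcal H_\kappa$ and norm $\|\cdot\|_\kappa$. We set
$$L:=1\quad\text{if }\theta\notin\mathbb N,\qquad L:=\log(e/q)\quad\text{if }\theta\in\mathbb N. \tag{1}$$
In the second case we assume that distinct points of $\Upsilon$ have distance at least $q\in(0,1]$. The first case, which includes the half-integer Matérn kernels and the usual Wendland kernels, requires nothing of $\Upsilon$.

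### 2.2. The power greedy method

For finite $X\subset\Upsilon$, let $K_X$ be the kernel matrix, which is positive definite. For $\Xi_n=\{\xi_1,\dots,\xi_n\}$, let $\Pi_n$ be the orthogonal projection onto the span of the functions $\kappa_{\xi_j}=\kappa(\cdot,\xi_j)$. The power kernel, the power function and its supremum are
$$\kappa_{\Xi_n}(\cdot,x)=(\mathrm{Id}-\Pi_n)\kappa_x,\qquad P_n(x)=\|\kappa_{\Xi_n}(\cdot,x)\|_\kappa,\qquad \sigma_n=\sup_{x\in\Upsilon}P_n(x).$$
We fix $\gamma\in(0,1]$ and assume that the points, called pivots, satisfy
$$P_{j-1}(\xi_j)\ge\gamma\,\sigma_{j-1},\qquad j=1,2,\dots \tag{2}$$
Complete pivoting is the case $\gamma=1$. The numbers $\sigma_j$ do not increase, and they are positive for $j<\#\Upsilon$.

The kernel interpolant of $y\in\mathbb R^n$ is $\mathcal I_ny=\sum_jy_j\ell_j$. The Lagrange functions $\ell_j$ are determined by $\Pi_n\kappa_x=\sum_j\ell_j(x)\kappa_{\xi_j}$. This interpolant has minimal norm, and $\|\mathcal I_ny\|_\kappa^2=y^\top K_{\Xi_n}^{-1}y$. The Lebesgue constant is
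$$\Lambda_n=\sup_{x\in\Upsilon}\sum_{j=1}^n|\ell_j(x)|.$$

The next lemma is the usual estimate for triangular systems, cf. [16], applied to a subset of the pivots.

**Lemma 2.2.** *Let $S\subset\Xi_n$ have at most $k$ points, let $y:S\to[-1,1]$, and put $R=(1+1/\gamma)^k$. Then there is $f\in\mathcal H_\kappa$ with*
$$f|_S=y,\qquad \sup_\Upsilon|f|\le R,\qquad \|f\|_\kappa\le R/\sigma_{n-1}.$$

*Proof.* The Newton function $u_j=\kappa_{\Xi_{j-1}}(\cdot,\xi_j)/P_{j-1}(\xi_j)^2$ vanishes on $\Xi_{j-1}$ and equals $1$ at $\xi_j$. For $j\le n$, the Cauchy–Schwarz inequality and (2) give
$$|u_j(x)|\le\frac{P_{j-1}(x)}{P_{j-1}(\xi_j)}\le\frac1\gamma,\qquad \|u_j\|_\kappa=\frac1{P_{j-1}(\xi_j)}\le\frac1{\gamma\sigma_{n-1}}.$$
Let $j_1<j_2<\dots$ be the indices of the points of $S$. Then $f=\sum_ia_iu_{j_i}$ interpolates $y$ if
$$a_i=y(\xi_{j_i})-\sum_{l<i}a_lu_{j_l}(\xi_{j_i}).$$
Put $b_i=1+\gamma^{-1}\sum_{l\le i}|a_l|$. We have $|a_i|\le b_{i-1}$ and hence $b_i\le(1+1/\gamma)b_{i-1}$. Thus $\gamma^{-1}\sum_i|a_i|\le R$, which proves both bounds. □

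## 3. A finiteness principle for kernel matrices

From now on let
$$m=\lceil\theta\rceil-1,\qquad k=2^{\binom{m+d}{d}},\qquad \mathcal C=C^{m,\theta-m}(\mathbb R^d).$$
The norm of $\mathcal C$ is the sum of the supremum norms of the derivatives of order at most $m$ and the $(\theta-m)$-Hölder seminorms of the derivatives of order $m$.

The following theorem is due to Fefferman [8, 9]. The stated value of $k$ is due to Bierstone and Milman [1] and Shvartsman. We use the formulation in [22, Theorems 1.1 and 1.2].

**Proposition 3.1.** *There is a constant $C_F=C_F(m,d)$ with the following property. Let $X\subset\mathbb R^d$, $y:X\to\mathbb R$ and $t:X\to[0,\infty)$. Suppose that for each $S\subset X$ with $\#S\le k$ there is $F_S$ with $\|F_S\|_{\mathcal C}\le1$ and $|F_S-y|\le t$ on $S$. Then there is $F$ with $\|F\|_{\mathcal C}\le C_F$ and $|F-y|\le C_F\,t$ on $X$.*

To use it, we have to pass from $W_2^\tau(\mathbb R^d)$ to $\mathcal C$ and back.

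**Lemma 3.2.** *For each $f\in W_2^\tau(\mathbb R^d)$ there is $F\in\mathcal C$ with $F=f$ on $\Upsilon$ and $\|F\|_{\mathcal C}\le C\sqrt L\,\|f\|_\tau$.*

*Proof.* For $\theta\notin\mathbb N$ this is the Sobolev embedding. For $\theta\in\mathbb N$, write $f=f_0+f_1$, where $f_0$ contains the frequencies $|\omega|\le1/q$. The Cauchy–Schwarz inequality gives
$$\|\partial^\nu f_0\|_\infty\le C\sqrt L\,\|f\|_\tau\quad(|\nu|\le\theta),\qquad \|f_1\|_\infty\le Cq^\theta\|f\|_\tau.$$
Take $F=f_0+\sum_{x\in\Upsilon}f_1(x)\chi((\cdot-x)/q)$. The terms of the sum have disjoint supports, and their derivatives up to order $\theta$ are bounded by $C\|f\|_\tau$. □

In the opposite direction, the cost depends only on the number of points. We use a Whitney-type construction. The counting step is the one familiar from well-separated pair decompositions [3], which were applied to extension problems in [10].

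**Lemma 3.3.** *Let $X\subset\mathbb R^d$ have $n$ points. For each $F\in\mathcal C$ there is $G\in W_2^\tau(\mathbb R^d)$ with $G=F$ on $X$ and $\|G\|_\tau\le C\sqrt n\,\|F\|_{\mathcal C}$.*

*Proof.* Let $\|F\|_{\mathcal C}\le1$, and let $T_z$ be the Taylor polynomial of $F$ of degree $m$ at $z$.

*Construction.* Choose $X_0\subset X_1\subset\dots\subset X$ such that $X_l$ is a maximal subset with mutual distances at least $2^{-l}$. Fix $\varphi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to $1$. For $i\in\mathbb Z^d$ put
$$\varphi_{l,i}=\varphi(2^l\cdot-i),\qquad Q_{l,i}=2^{-l}\big(i+(-1,1)^d\big),\qquad J_l=\{i:Q_{l,i}\cap X\ne\emptyset\}.$$
Then $\sum_{i\in J_l}\varphi_{l,i}=1$ on $X$. For $i\in J_l$, choose $z_{l,i}\in X_l$ at distance less than $2^{-l}$ from $Q_{l,i}\cap X$, and set
$$F_l=\sum_{i\in J_l}\varphi_{l,i}T_{z_{l,i}}.$$
For sufficiently large $l^*$ we have $Q_{l^*,i}\cap X=\{z_{l^*,i}\}$ for all $i\in J_{l^*}$, so $F_{l^*}=F$ on $X$. Define $g_0=F_0$ and
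$$g_l=\sum_{i\in J_l}\sum_{i'\in J_{l-1}}\varphi_{l,i}\,\varphi_{l-1,i'}\,\big(T_{z_{l,i}}-T_{z_{l-1,i'}}\big),\qquad l\ge1. \tag{3}$$
On $X$ we have $g_l=F_l-F_{l-1}$. Hence $G=\sum_{l=0}^{l^*}g_l$ agrees with $F$ on $X$.

*Counting.* Let $n_l$ be the number of nonzero summands of $g_l$. Clearly $n_0\le2^dn$. A nonzero summand in (3) involves two distinct points $z,z'\in X_l$ with $|z-z'|\le C2^{-l}$. For given $l$, each such pair belongs to at most $C$ summands.

Let $b(z)=\min\{l:z\in X_l\}$, and name the two points so that $b(z')\le b(z)$. Both then lie in $X_{b(z)}$, and $l\ge b(z)$. Therefore
$$2^{-b(z)}\le|z-z'|\le C2^{-l}\le C2^{-b(z)}.$$
For fixed $z$, this leaves boundedly many levels $l$. Since $X_{b(z)}$ is $2^{-b(z)}$-separated, it also leaves boundedly many points $z'$. We conclude that $\sum_ln_l\le Cn$.

*Norm estimate.* On the support of a summand in (3), Taylor's theorem gives $|\partial^\nu(T_z-T_{z'})|\le C2^{l(|\nu|-\theta)}$. The left side vanishes for $|\nu|>m$. Thus the derivatives of order $j\le\lceil2\tau\rceil$ of each summand are bounded by $C2^{l(j-\theta)}$. This also holds for $l=0$. The supports have volume at most $C2^{-ld}$, and at most $4^d$ of them overlap on each level. Hence
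$$\|g_l\|_s\le C\sqrt{n_l}\;2^{l(s-\tau)}$$
for $s=0$ and $s=\lceil2\tau\rceil$, and by Hölder's inequality also for $s=2\tau$. For $l\le l'$ we obtain
$$|(g_l,g_{l'})_\tau|\le\|g_l\|_{2\tau}\|g_{l'}\|_0\le C\,(n_l+n_{l'})\,2^{-(l'-l)\tau}.$$
Summation yields $\|G\|_\tau^2\le C\sum_ln_l\le Cn$. □

**Theorem 3.4.** *There is a constant $C_0\ge1$ such that for every $X\subset\Upsilon$ with $n$ points and every $y\in\mathbb R^X$,*
$$y^\top K_X^{-1}y\le C_0BL\,n\max_{S\subset X,\ \#S\le k}\ y_S^\top K_S^{-1}y_S. \tag{4}$$

*Proof.* Inversion reverses the order $\preceq$, so it suffices to treat $\kappa=\Phi_{w,\alpha}$ and $B=1$. Replacing $y$ by $y/w$, we may assume $w=1$. For $S\subset X$, the matrix $K_S$ is then the Gram matrix of the functionals $(f,e)\mapsto f(x)+\sqrt{\alpha(x)}\,e_x$ on $W_2^\tau(\mathbb R^d)\times\mathbb R^S$. Therefore
$$y_S^\top K_S^{-1}y_S=\min\big\{\|f\|_\tau^2+|e|^2:\ f+\sqrt\alpha\,e=y\text{ on }S\big\}. \tag{5}$$

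Normalize the maximum in (4) to $1$. By (5) and Lemma 3.2, every $S$ with $\#S\le k$ admits $F_S$ with $\|F_S\|_{\mathcal C}\le C\sqrt L$ and $|F_S-y|\le\sqrt\alpha$ on $S$. After rescaling, Proposition 3.1 provides $F$ with
$$\|F\|_{\mathcal C}\le C\sqrt L,\qquad |F-y|\le C_F\sqrt\alpha\quad\text{on }X.$$
Lemma 3.3 gives $G$ with the same values on $X$ and $\|G\|_\tau^2\le CLn$. Thus $y=G+\sqrt\alpha\,e$ on $X$ with $|e|^2\le C_F^2n$. Now apply (5) with $S=X$. □

## 4. Error analysis for the power greedy method

All estimates of this section use the constant
$$\Gamma:=8\,C_0BL\,(1+1/\gamma)^{2k}.$$
For $\theta\notin\mathbb N$, it depends only on $d$, $\tau$, $B$ and $\gamma$.

### 4.1. Stability of interpolation

**Theorem 4.1.** *Let $\xi_1,\dots,\xi_n$ satisfy (2). Then, for all $y\in\mathbb R^n$ and $x\in\Upsilon$,*
$$\sigma_{n-1}^2\|\mathcal I_ny\|_\kappa^2+|\mathcal I_ny(x)|^2\le\Gamma n\,\|y\|_\infty^2. \tag{6}$$
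*In particular,*
$$\Lambda_n\le\sqrt{\Gamma n}\qquad\text{and}\qquad\frac{\sigma_{n-1}^2}{\Gamma n}\le\lambda_{\min}(K_{\Xi_n})\le\sigma_{n-1}^2. \tag{7}$$

*Proof.* Let $\|y\|_\infty\le1$ and $\sigma=\sigma_{n-1}$. Lemma 2.2 and Theorem 3.4 give $\sigma^2\|\mathcal I_ny\|_\kappa^2\le C_0BLR^2n$. This proves (6) for $x\in\Xi_n$.

For $x\notin\Xi_n$, we add an artificial noisy observation at $x$. Let $\kappa'$ arise from $\kappa$ by adding $\sigma^2$ to the single entry $\kappa(x,x)$. This kernel is again of Sobolev type $(\tau,B)$, with $\alpha(x)$ increased by $\sigma^2/w(x)^2$. Put $X=\Xi_n\cup\{x\}$ and $y'=(y,0)$.

Let $S\subset X$ with $\#S\le k$, and take $f$ from Lemma 2.2 for $S\setminus\{x\}$. Then $f-f(x)\mathbf 1_{\{x\}}$ interpolates $y'$ on $S$. By the formula for the norm belonging to a sum of kernels,
$$\|f-f(x)\mathbf 1_{\{x\}}\|_{\kappa'}^2\le\|f\|_\kappa^2+\frac{f(x)^2}{\sigma^2}\le\frac{2R^2}{\sigma^2}.$$
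Block inversion and Theorem 3.4 for $\kappa'$ now give
$$\|\mathcal I_ny\|_\kappa^2+\frac{|\mathcal I_ny(x)|^2}{P_n(x)^2+\sigma^2}=y'^\top(K'_X)^{-1}y'\le C_0BL\,(n+1)\,\frac{2R^2}{\sigma^2}.$$
Since $P_n(x)\le\sigma$ and $n+1\le2n$, we obtain (6).

The choice $y_j=\operatorname{sign}\ell_j(x)$ bounds $\Lambda_n$. Averaging (6) over $y\in\{\pm1\}^n$ gives
$$\sigma_{n-1}^2\operatorname{tr}K_{\Xi_n}^{-1}+\sum_{j=1}^n\ell_j(x)^2\le\Gamma n, \tag{8}$$
and hence the lower bound for $\lambda_{\min}$. The upper bound follows from $(K_{\Xi_n}^{-1})_{nn}=P_{n-1}(\xi_n)^{-2}$. □

Next we compare $\sigma_n$ with the Kolmogorov width
$$d_n=\inf_{\dim V\le n}\ \sup_{x\in\Upsilon}\operatorname{dist}(\kappa_x,V),$$
where $V$ ranges over subspaces of $\mathcal H_\kappa$. This is the smallest worst-case uniform error on the unit ball of $\mathcal H_\kappa$ that can be achieved from $n$ arbitrary linear measurements, see [18, Proposition 3.3].

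**Corollary 4.2.** *For $n<\#\Upsilon$ we have $d_n\le\sigma_n\le\sqrt{\Gamma(n+1)}\;d_n$.*

*Proof.* The first inequality is clear. Given $V$ with $\dim V\le n$, there is $g=\sum_{j=1}^{n+1}a_j\kappa_{\xi_j}$ with $\sum_j|a_j|=1$ and $g\perp V$. Projecting the sum onto $V^\perp$ shows that $\|g\|_\kappa\le\sup_x\operatorname{dist}(\kappa_x,V)$. For $y_j=\operatorname{sign}a_j$, estimate (6) gives
$$1=(g,\mathcal I_{n+1}y)_\kappa\le\|g\|_\kappa\sqrt{\Gamma(n+1)}\,/\sigma_n.\qquad\square$$

### 4.2. Low-rank approximation

Let $\Upsilon$ have $N$ points and put $K=K_\Upsilon$. Let $A_n$ be the rank-$n$ Cholesky approximation, so that $K-A_n$ is the matrix of the power kernel $\kappa_{\Xi_n}$. Eigenvalues are listed in decreasing order.

**Theorem 4.3.** *Let $1\le n<N$ and $\mu=1+\Gamma n(N-n)$. Then*
$$\mu^{-1}\lambda_j(K)\le\lambda_j(K_{\Xi_n})\le\lambda_j(A_n)\le\lambda_j(K),\qquad 1\le j\le n,$$
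$$\lambda_{n+j}(K)\le\lambda_j(K-A_n)\le\mu\,\lambda_{n+j}(K),\qquad 1\le j\le N-n.$$
*Consequently, in every unitarily invariant norm,*
$$\|K-A_n\|\le\mu\min_{\operatorname{rank}M\le n}\|K-M\|.$$

*Proof.* The inequalities without $\mu$ follow from interlacing, from $A_n\preceq K$ and from Weyl's inequality. For the others, we insert (8) into the argument of Gu and Eisenstat [12, Section 3].

List the pivots first. Let $K_{11}=K_{\Xi_n}$ and $U=K_{11}^{-1}K_{12}$, and let $E$ be the Schur complement of $K_{11}$. The quadratic form of $K$ is
$$(a,b)\mapsto(a+Ub)^\top K_{11}(a+Ub)+b^\top Eb.$$
The entries of $U$ are the values $\ell_j(x)$, and $\operatorname{tr}E\le(N-n)\sigma_{n-1}^2$. Put
$$\beta=\lambda_1(E)/\lambda_n(K_{11})\le\operatorname{tr}E\cdot\operatorname{tr}K_{11}^{-1}.$$
Summing (8) over $x\notin\Xi_n$ gives $1+\beta+\|U\|_F^2\le\mu$. Hence both matrices
$$T_1=\begin{pmatrix}I&U\\0&\sqrt\beta\,I\end{pmatrix},\qquad T_2=\begin{pmatrix}\sqrt\beta\,I&-U\\0&I\end{pmatrix}$$
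have squared spectral norm at most $\mu$. Moreover,
$$K=T_1^\top\operatorname{diag}(K_{11},E/\beta)\,T_1,\qquad \operatorname{diag}(\beta K_{11},E)=T_2^\top K\,T_2.$$
By the choice of $\beta$, the first block carries the $n$ largest eigenvalues of both block diagonal matrices. It remains to use the inequality $\lambda_j(T^\top MT)\le\|T\|_2^2\,\lambda_j(M)$, valid for $M\succeq0$. □

**Remark 4.4.** Randomly pivoted Cholesky [4] draws $\xi_j$ with probability proportional to $P_{j-1}^2$. A given step violates (2) with probability at most $N\gamma^2$. Thus, with probability at least $1-\delta$, Theorem 4.3 holds with $\gamma^2=\delta/(nN)$. For $\theta\notin\mathbb N$, the resulting factor is polynomial in $N$ and $1/\delta$ after exactly $n$ steps.

## 5. Sharpness of the estimates

The order in Corollary 4.2 is attained by $n+1$ points far apart. The Matérn matrix then tends to a multiple of the identity, for which $\sigma_n=\sqrt{n+1}\,d_n$. The other orders are attained by sets close to a line.

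**Theorem 5.1.** *Let $d\ge2$, $\theta>1$, $\kappa(x,y)=\Phi(x-y)$ and $\gamma=1$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, however ties are broken.*

*(a) For every $N>n$ there is a set $\Upsilon$ of $N$ points with*
$$\lambda_1(K-A_n)\ge c\,n(N-n)\,\lambda_{n+1}(K)\qquad\text{and}\qquad\sigma_{n-1}^2\ge c\,n\,\lambda_{\min}(K_{\Xi_n}).$$

*(b) There is a set $\Upsilon$ of $n+1$ points with $\Lambda_n\ge c\sqrt n$.*

*Proof.* Put $r=\lfloor n/3\rfloor$, $p=n-r$ and $t_j=(jh,0,\dots,0)$ for $1\le j\le p$. Let $H_0$ be the subspace of $W_2^\tau(\mathbb R^d)$ of functions vanishing at all $t_j$. Norms and inner products in this proof are those of $W_2^\tau(\mathbb R^d)$. Let $a_j,b_j\in H_0$ represent the functionals
$$f\mapsto h^{1-\theta}\partial_1f(t_j),\qquad f\mapsto\partial_2f(t_j).$$

*Step 1: the representers.* There are constants $0<c_1\le C_1$ such that, for $h$ sufficiently small depending on $n$:

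1. $(a_i,b_j)=0$ for all $i,j$;
2. $c_1\le\|b_j\|\le C_1$ and $\|b_i-b_j\|\le1/n$;
3. $\|a_j\|\le C_1$ and $\operatorname{dist}(a_j,\operatorname{span}\{a_i:i\ne j\})\ge c_1$.

The reflection $x_2\mapsto-x_2$ is an isometry of $H_0$ which fixes $a_i$ and negates $b_j$. This proves property 1.

Since $\theta>1$, the map $x\mapsto\Phi(\cdot-x)$ is continuously differentiable with values in $W_2^\tau(\mathbb R^d)$. This gives the upper bounds in property 2. The lower bound follows by testing with $x_2\chi(x)$.

For the lower bound in property 3, let $\psi(x)=x_1\chi(x)$ and $f_j=h^\theta\psi((\cdot-t_j)/h)$. Then $f_j\in H_0$, $\|f_j\|\le\|\psi\|$ and $(f_j,a_i)=\delta_{ij}$.

For the upper bound, subtract from $h\partial_1f(t_j)$ the finite difference formula on $\lfloor\theta\rfloor+1$ consecutive points $t_i$, including $t_j$, which is exact for degree $\lfloor\theta\rfloor$. This does not change the functional on $H_0$. Up to a phase, the new functional has Fourier symbol $\Delta(h\omega_1)$, where $|\Delta(u)|\le C\min\{|u|^{\lfloor\theta\rfloor+1},|u|\}$. Hence
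$$\|a_j\|^2\le Ch^{-2\theta}\int\frac{|\Delta(h\omega_1)|^2}{|\omega|^{2\tau}}\,d\omega=C\int\frac{|\Delta(\omega_1)|^2}{|\omega|^{2\tau}}\,d\omega\le C,$$
because $1<\theta<\lfloor\theta\rfloor+1$. We now fix $h$.

*Step 2: clusters.* A vector $v\in\operatorname{span}\{a_j,b_j\}$ represents a directional derivative $\zeta\cdot\nabla f(t_j)$. To *attach $v$ at $t_j$* means to add the candidate $t_j+\varepsilon\zeta$. The point $t_j$ is always a candidate and corresponds to $v=0$. We let $\varepsilon\to0$. There are only finitely many pivot orders, so it suffices to consider sequences along which the order is fixed.

The first $p$ steps select one point from each cluster. Indeed, the power function is $O(\varepsilon)$ on a cluster containing a pivot, and during these steps it stays bounded below on the other clusters.

Let $x$ correspond to $v$, and let the pivot in its cluster correspond to $v^*$. By the differentiability noted above,
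$$\varepsilon^{-1}(\mathrm{Id}-\Pi_p)\kappa_x\longrightarrow v-v^*.$$
For the remaining point of a two-point cluster, the limit is the attached vector up to sign.

Each later step selects the residual farthest from the span of the residuals already selected. Distances to the span of linearly independent vectors are continuous, and so are the coefficients of the projection onto that span. Thus strict comparisons between the limit vectors remain valid for small $\varepsilon$.

*Step 3: proof of (a).* By averaging over signs, there are $s_j=\pm1$ with $\|\sum_{j=2}^rs_ja_j\|\le C_1\sqrt{r-1}$. Put $D=3C_1/c_1$, $\rho=c_1/(2C_1)$ and $M=N-n$. Attach
$$v_1=Db_1\ \text{ at }t_1,\qquad v_j=s_ja_j+b_j\ \text{ at }t_j\quad(2\le j\le r),$$
and attach the vectors $(i/M)\rho\,a_{r+1}$, $1\le i\le M$, at $t_{r+1}$. This gives $p+r+M=N$ points.

The vector $v_1$ is strictly the longest. Each of $v_2,\dots,v_r$ has distance at least $c_1$ from the span of all the other limit vectors. The limit vectors of cluster $r+1$ have norm at most $c_1/2$. Hence steps $p+1,\dots,n$ select $\pm v_1,\dots,\pm v_r$ in some order, and $\lim\varepsilon^{-1}\sigma_{n-1}\ge c_1$.

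Let $i_0\in\{0,\dots,M\}$ label the pivot in cluster $r+1$. The limit of $\varepsilon^{-2}(K-A_n)$ has rank one, so
$$\lim\varepsilon^{-2}\lambda_1(K-A_n)\ge\rho^2c_1^2\sum_{i=0}^M\frac{(i-i_0)^2}{M^2}\ge\frac{\rho^2c_1^2M}{12}.$$

Let $G$ be the Gram matrix of $v_1,\dots,v_r$. Since
$$\Big\|\frac1{r-1}\sum_{j=2}^rv_j-\frac1Dv_1\Big\|\le\frac{C_1}{\sqrt{r-1}}+\frac1n,$$
we have $\lambda_r(G)\le C/n$. Passing to a Schur complement does not decrease the smallest eigenvalue. Hence $\limsup\varepsilon^{-2}\lambda_{\min}(K_{\Xi_n})\le C/n$.

Finally, $\lambda_{n+1}(K)\le\lambda_{r+1}(K-A_p)$ by Weyl's inequality. The nonzero eigenvalues of $\lim\varepsilon^{-2}(K-A_p)$ are those of a rank-one perturbation of $\sum_{j\le r}v_j\otimes v_j$. Therefore
$$\limsup\varepsilon^{-2}\lambda_{n+1}(K)\le\lambda_r(G)\le C/n.$$
These estimates prove (a) for small $\varepsilon$.

*Step 4: proof of (b).* Now choose signs with $\|\sum_{j=1}^rs_ja_j\|\le C_1\sqrt r$, and attach
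$$v_j=s_ja_j+r^{-1/2}b_j\ \text{ at }t_j\quad(1\le j\le r),\qquad v_{r+1}=\rho\,b_{r+1}\ \text{ at }t_{r+1}.$$
As before, steps $p+1,\dots,n$ select $\pm v_1,\dots,\pm v_r$. Let $g=\sum_{j\le r}\eta_jv_j$ be the orthogonal projection of $v_{r+1}$ onto their span. At the one remaining point, the Lagrange functions of the last $r$ pivots converge to the numbers $\pm\eta_j$.

Properties 1 and 2 give
$$cr^{-1/2}\le(v_j,v_{r+1})\le Cr^{-1/2}\quad(j\le r),\qquad\Big\|\sum_{j\le r}v_j\Big\|\le2C_1\sqrt r.$$
Testing $g$ against $\sum_{j\le r}v_j$ shows that $\|g\|\ge c$. On the other hand,
$$\|g\|^2=\sum_{j\le r}\eta_j(v_j,v_{r+1})\le Cr^{-1/2}\sum_{j\le r}|\eta_j|.$$
Thus $\sum_j|\eta_j|\ge c\sqrt r$, which proves (b). □

**Remark 5.2.** The dimension has to be fixed. Let $\theta>1$, take $\Upsilon=\{0,\varepsilon\zeta_1,\dots,\varepsilon\zeta_d\}$, and choose $\xi_1=0$. Then $\varepsilon^{-2}(K-A_1)$, restricted to the other points, tends to a multiple of the Gram matrix of the $\zeta_i$. This can be Kahan's example of order $d$. Hence $\Gamma$ must grow at least exponentially with $d$.

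## 6. Error estimate for the inverse problem

Let the prior $\pi_0$ be a probability measure on a Borel set $\Upsilon$, and let $\kappa$ be measurable. Let the observation operator $\mathcal G:\Upsilon\to\mathbb R^J$ have components in $\mathcal H_\kappa$, and put $\|\mathcal G\|_\kappa^2=\sum_i\|\mathcal G_i\|_\kappa^2$.

As in [19], a solver returns the values $\mathcal G_i(\xi_j)$ with deterministic errors of size at most $\epsilon$. Let $\widehat{\mathcal G}$ be the componentwise interpolant of the perturbed values on $\Xi_n$. For data $y\in\mathbb R^J$, the posterior and its approximation are the probability measures with
$$\frac{d\pi^y}{d\pi_0}\propto\exp\big(-|y-\mathcal G|\big),\qquad\frac{d\pi_n^y}{d\pi_0}\propto\exp\big(-|y-\widehat{\mathcal G}|\big).$$
The passage from the error in $\mathcal G$ to the Hellinger distance follows [23]. We normalize this distance to be at most $1$.

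**Theorem 6.1.** *For $1\le n<\#\Upsilon$,*
$$\sup_\Upsilon|\mathcal G-\widehat{\mathcal G}|\le\delta_n:=\sqrt{\Gamma(n+1)}\,\big(d_n\|\mathcal G\|_\kappa+\sqrt J\,\epsilon\big),\qquad \operatorname{dist}_{\mathrm{hell}}(\pi^y,\pi_n^y)\le2\delta_n.$$

*Proof.* The error in component $i$ is at most $\sigma_n\|\mathcal G_i\|_\kappa+\Lambda_n\epsilon$. Thus (7) and Corollary 4.2 give the first estimate. The quotient of the two normalized densities then lies in $[e^{-2\delta_n},e^{2\delta_n}]$. Hence the Hellinger distance is at most $\min\{1,(e^{\delta_n}-1)/\sqrt2\}\le2\delta_n$. □

For quasi-uniform points in a cube, the $L_2$ analysis of [19] avoids the factor $\sqrt n$ in front of $\epsilon$. For $\theta\notin\mathbb N$, Theorem 6.1 needs no geometric assumption, and its approximation term adapts to the support of the prior through $d_n$. By Theorem 5.1(b), the factor $\sqrt n$ in the uniform estimate cannot be removed in this generality.

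## 7. Conclusion

For kernels of Sobolev type, the norm of an interpolant at $n$ points is determined, up to a factor $O(\sqrt n)$, by subsets of bounded size. This rules out Kahan's phenomenon in fixed dimension. At every rank, the incremental greedy method satisfies eigenvalue estimates of the same order as the exchange algorithms, and these orders are sharp for the class.

Two limitations remain. Our constant $\Gamma$ contains the factor $4^k$ and Fefferman's constant, so it is not a practical numerical bound. For integer $\theta$, the estimates contain the logarithm in (1), which we have not shown to be necessary.
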